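# Multiplicative Neural Networks with Constant VC Dimension and Superlinear Pseudo Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the pseudo dimension of a neural network are usually inherited from its Vapnik-Chervonenkis (VC) dimension. In his study of multiplicative networks, Schmitt (2000) left open how to obtain such bounds directly, and whether the fat-shattering dimension can be shown to decrease with the scale. We address both questions using networks of product and linear units that have one input node and in which the product units receive only positive values.

We construct networks with $W$ parameters, all restricted to be nonnegative, that have VC dimension 1 and pseudo dimension $\Omega(W^2)$. We then consider the chain, in which no node has more than one incoming or outgoing connection and the parameters may have either sign. Its VC dimension is 2, yet its pseudo dimension is $\Omega(W\log W(\log\log W)^{1/4})$. The proof simulates multiplication by commutators of increasing maps and uses a recent theorem of Frijio (2026) on sums of products of sparse polynomials. If negative values may be raised to integer powers, the VC dimension of the chain becomes $\Omega(W^2)$.

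Finally, with a sigmoidal output node the chain has fat-shattering dimension $\Theta(1/\gamma)$ at all scales $\gamma<1/2$ down to order $1/W$.

## 1 Introduction

The complexity of learning with a neural network is commonly estimated by one of three combinatorial quantities. The VC dimension compares the network output with a threshold that is the same for all inputs. The pseudo dimension allows a separate threshold for each input. The fat-shattering dimension requires in addition that the output keep a prescribed distance from these thresholds.

Schmitt (2000) studied these quantities for networks containing product units, which multiply their inputs after raising them to adjustable powers. He bounded the pseudo dimension of networks of product and sigmoidal units by $O(W^2k^2)$, where $W$ is the number of parameters and $k$ the number of nodes. For a linear or sigmoidal output node, he also observed that the pseudo dimension equals the VC dimension of a network with one additional input node and connection. All his lower bounds are proved for the VC dimension. Among his open problems are to find lower bounds for the pseudo dimension directly, and to find bounds on the fat-shattering dimension that decrease with the scale when the output node is not linear.

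In this article we show that the dimensions of one and the same network can be very far apart. Our networks have a single input, and we assume that their product units receive positive values. They compute only monotone functions, so their VC dimension is at most 2.

The first example has nonnegative parameters and pseudo dimension $\Omega(W^2)$. This is the order that Koiran and Sontag (1997) obtained for networks without sign restrictions. Hence no subquadratic upper bound holds even for subtraction-free networks of VC dimension 1.

The second example is a chain of alternating linear and product units. Each node sees one number and passes on a monotone function of it. With monotone piecewise linear activation functions such a chain has pseudo dimension $O(W)$. With product units, we show, the pseudo dimension grows faster than $W\log W$. Thus even fan-in and fan-out one do not bring multiplicative networks down to the bound known for threshold networks. This result, with its consequences, relies on a theorem from a preprint of Frijio (2026), quoted as Theorem 9. All other arguments are self-contained.

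Section 2 introduces the networks. Section 3 defines the dimensions and reviews earlier work. Section 4 contains some elementary upper bounds, and Section 5 the lower bounds. Section 6 collects the results in a table and states open questions.

## 2 Neural Networks with Multiplicative Units

### 2.1 Terminology

A *linear unit* computes $w_0+w_1y_1+\dots+w_py_p$. A *sigmoidal unit* applies $\sigma(y)=1/(1+e^{-y})$ to this sum. A *product unit* (Durbin and Rumelhart, 1989) computes $y_1^{w_1}\cdots y_p^{w_p}$. The numbers $w_i$, including the biases $w_0$, are the *parameters*. All networks are feedforward and have one output node and one input node, with input domain $I=[1,2]$. We write $\log$ for the logarithm to base 2.

Except in Section 5.4, we admit exactly those parameter values that meet the following requirement.

**Condition.** *For every network input $x\in I$, all values received by product units are positive.*

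Schmitt (2000) also admits the value 0, and negative values when the exponent is an integer. Our lower bounds carry over to this larger class. The upper bounds for chains do not, as Section 5.4 shows.

### 2.2 Excitatory Networks and Chains

A network of linear and product units is *excitatory* if its parameters range over the nonnegative reals only.

The *chain* $\mathcal C_L$ consists of $L+1$ linear and $L$ product units, arranged alternately along a path. It computes the functions

$$A_L\circ P_L\circ A_{L-1}\circ\dots\circ P_1\circ A_0,\qquad A_i(y)=a_iy+b_i,\quad P_i(y)=y^{w_i}. \tag{1}$$

It has $W=3L+2$ parameters, with no restriction on their signs. Replacing the last linear unit by a sigmoidal unit gives the network $\mathcal C_L^\sigma$.

## 3 Vapnik-Chervonenkis and Pseudo Dimension

### 3.1 Definitions

Let $\mathcal N$ be a network and $S\subseteq I$ a finite set. A *dichotomy* of $S$ is a map $\beta:S\to\{0,1\}$. Put $\operatorname{sgn}(y)=1$ for $y\ge0$ and $\operatorname{sgn}(y)=0$ otherwise.

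**Definition.** The set $S$ is *shattered* if for every dichotomy $\beta$ there are a function $f$ computed by $\mathcal N$ and a number $\theta$ with $\operatorname{sgn}(f(x)-\theta)=\beta(x)$ on $S$.

It is *pseudo-shattered* if there is a map $u:S\to\mathbb R$ such that for every dichotomy $\beta$ some $f$ computed by $\mathcal N$ satisfies $\operatorname{sgn}(f(x)-u(x))=\beta(x)$ on $S$. It is *$\gamma$-shattered* if this can be achieved with $|f(x)-u(x)|\ge\gamma$ on $S$.

The largest cardinalities of such sets are, respectively, the *VC dimension* $\mathrm{VCdim}(\mathcal N)$, the *pseudo dimension* $\mathrm{Pdim}(\mathcal N)$, and the *fat-shattering dimension* $\mathrm{fat}_{\mathcal N}(\gamma)$.

### 3.2 Known Bounds

Threshold networks have VC dimension $O(W\log W)$ (Baum and Haussler, 1989). Koiran and Sontag (1997) obtained the lower bound $\Omega(W^2)$ for several other network types by storing many bits in each weight and extracting them in successive layers. Schmitt (2000) notes that their result applies to product and linear units. Bartlett et al. (2019) refine the method to $\Omega(WL\log(W/L))$ for rectifier networks with $L$ layers. For the class of threshold networks with $n$ inputs and fan-out one, the VC dimension is $\Theta(n\log n)$ (Hancock et al., 1994; Schmitt, 1999).

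It is well known that monotonicity separates the dimensions of abstract function classes. The class of all nondecreasing functions into $[0,1]$ has infinite pseudo dimension and finite fat-shattering dimension (Alon et al., 1997). For a network, interpolating monotone data turns this observation into a bound that is linear in the number of parameters. We know of no earlier superlinear lower bound on the pseudo dimension of networks whose VC dimension stays bounded.

Monotone networks have been studied with respect to interpolation and approximation by Mikulincer and Reichman (2022). Compositions of the form (1) also occur in the theory of planar vector fields, where Panazzolo (2024) bounds their number of isolated fixed points.

## 4 Upper Bounds

**Proposition 1.** *An excitatory network with one input has VC dimension 1. The networks $\mathcal C_L$ and $\mathcal C_L^\sigma$ have VC dimension 2.*

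*Proof.* A single point is always shattered. An excitatory network computes nondecreasing functions, so it cannot produce the labels $1,0$ on points $x_1<x_2$. A chain computes monotone functions, so it cannot produce $1,0,1$ on $x_1<x_2<x_3$. With all exponents equal to 1, $\mathcal C_L$ computes every affine function on $I$. Hence both chains shatter two points. □

The next bound follows from a pigeonhole argument of Alon et al. (1997). For $0<\gamma<1/2$, let $m_\gamma$ be the largest integer with $2\gamma m_\gamma<1$.

**Proposition 2.** *If $\mathcal N$ has a sigmoidal output node, then $\mathrm{fat}_{\mathcal N}(\gamma)\le m_\gamma\cdot\mathrm{VCdim}(\mathcal N)$ for $0<\gamma<1/2$.*

*Proof.* Let $S$ be $\gamma$-shattered with thresholds $u$. For $x\in S$, the interval $(u(x)-\gamma,u(x)+\gamma]$ lies in $(0,1)$. It therefore contains a number $2\gamma j$ with $j\in\{1,\dots,m_\gamma\}$. The points that share a value of $j$ are shattered using $\theta=2\gamma j$. □

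For comparison, we record what happens in a chain without product units.

**Proposition 3.** *Replace the maps $P_i$ in (1) by continuous monotone piecewise linear functions on $\mathbb R$ with at most $p$ breakpoints each. The resulting class has pseudo dimension at most $2pL+2$.*

*Proof.* Under composition of monotone piecewise linear functions, the numbers of breakpoints at most add up. Suppose that $m$ points are pseudo-shattered, and let $f$ and $g$ realize the two alternating dichotomies. Then $f-g$ strictly alternates in sign on these points, so it has at least $m-2$ breakpoints. It has at most $2pL$. □

## 5 Lower Bounds

### 5.1 Storing Bits in Slopes

All superlinear bounds below use the same encoding of a dichotomy. It adapts the familiar proof that the functions $\sin(\theta x)$ shatter geometric progressions (Anthony and Bartlett, 1999, Lemma 7.2). For integers $q,b\ge1$ put

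$$n=b+2+2\lceil\log q\rceil,\qquad Z=\{z\in(0,2^n): 2^bz\in\mathbb Z,\ z\notin\mathbb Z\}, \tag{2}$$

and let $I_v=(1+v/q,\,1+(v+1)/q)$ for $v=0,\dots,q-1$.

**Lemma 4.** *There is a set $S\subseteq I_0\cup\dots\cup I_{q-1}$ of cardinality $qb$ with the following property. For every dichotomy $\beta$ of $S$ there is a convex, increasing, piecewise linear bijection $\varphi_\beta:\mathbb R\to\mathbb R$, with breakpoints only at $1+v/q$ for $0<v<q$, such that*

$$\varphi_\beta(x)\in Z\quad\text{and}\quad\lfloor\varphi_\beta(x)\rfloor\equiv\beta(x)\pmod 2\qquad\text{for all }x\in S.$$

*Proof.* Put $B=2^{b+2}$. Let $S$ consist of the points

$$x_{v,i}=1+\frac vq+\frac{2^i}{qB},\qquad 0\le v<q,\quad 1\le i\le b.$$

Given $\beta$, define

$$\theta_v=\sum_{i=1}^b\beta(x_{v,i})2^{-i}+2^{-b-1}\in(0,1).$$

Let $\varphi_\beta$ be continuous, vanish at 1, and have slope $qB(v+\theta_v)$ on $I_v$, with the first and last pieces extended to infinity. The slopes are positive and increasing.

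Across $I_v$ the function grows by $B(v+\theta_v)$, which is an even integer smaller than $Bq$. Hence $\varphi_\beta(2)<Bq^2\le2^n$, and

$$\varphi_\beta(x_{v,i})\equiv2^i\theta_v\pmod 2.$$

The number $2^i\theta_v$ is an odd multiple of $2^{i-b-1}$, and its integer part has parity $\beta(x_{v,i})$. □

It remains to read off the parity of $\lfloor\varphi_\beta(x)\rfloor$. A monotone network can express this parity only as a deviation from a monotone reference function. The difficulty is that the reference function must not depend on $\beta$.

### 5.2 Excitatory Networks

**Theorem 5.** *There is a constant $c>0$ such that for every sufficiently large $W$ some excitatory network with one input and at most $W$ parameters has VC dimension 1 and pseudo dimension at least $cW^2$.*

We fold an interval repeatedly, as in Telgarsky (2016), and keep each folded value as a difference of two monotone quantities, as in Zhang et al. (2018). The network cannot form this difference. However, by the relation between sawtooth functions and the parabola used by Yarotsky (2017), one of the two quantities is a square up to a small periodic term. A second subnetwork compensates for the square.

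*Proof of Theorem 5.* We first allow nodes that compute the maximum of positive numbers. Take $S$ and $\varphi_\beta$ from Lemma 4, and put $y=\varphi_\beta+3/2$. Let $y_v$ be the affine function that agrees with $y$ on $I_v$. By convexity, $y=\max_v y_v$. Choose $C$ larger than the absolute values of all coefficients of the polynomials $y_v$ and $y_v^2$, for all $v$ and $\beta$.

*Folding.* Let $m=n+1$ and $c_j=2^{m-j}$ for $0\le j\le m$. The network computes

$$g_0=\max_v\,(y_v+C),\qquad h_0=C,$$

and, for $j=1,\dots,m$,

$$g_j=\max\{2g_{j-1},\,2h_{j-1}+2c_j\},\qquad h_j=g_{j-1}+h_{j-1}+c_j.$$

All coefficients are nonnegative. For the analysis, fix $x\in S$ and put $z_j=g_j-h_j$. Then $z_0=y\in[0,c_0]$ and

$$z_j=|z_{j-1}-c_j|\in[0,c_j].$$

Since $c_1,\dots,c_{m-1}$ are even, $z_{m-1}\equiv\pm y\pmod 2$. As $z_{m-1}\in[0,2]$ and $c_m=1$, the number $z_m$ is the distance from $y$ to the nearest odd integer. Lemma 4 thus gives

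$$z_m<1/2\ \text{ if }\beta(x)=1,\qquad z_m>1/2\ \text{ if }\beta(x)=0. \tag{3}$$

From $h_j=2h_{j-1}+z_{j-1}+c_j$ and $c_{j-1}=2c_j$ we obtain

$$z_j^2+2c_jh_j=z_{j-1}^2+2c_{j-1}h_{j-1}+3c_j^2.$$

Summing over $j$ yields

$$2h_m=y^2-z_m^2+E,\qquad E=2^{m+1}C+4^m-1. \tag{4}$$

*Compensation.* The affine functions

$$\ell_v(x)=2q+\sum_{i=1}^v(x-1-i/q),\qquad 0\le v<q,$$

have nonnegative coefficients, and on $I_v$ the function $\ell_v$ is strictly larger than the others. For $D>0$, the network computes

$$R(x)=\max_v\big(D\ell_v(x)+C(1+x+x^2)-y_v(x)^2\big).$$

By the choice of $C$, each argument of the maximum is a polynomial with positive coefficients. It is therefore computed by one excitatory linear unit from $x$ and $x^2$.

Choose $D$ so large that for all $\beta$, $v$, and $x\in S\cap I_v$ the maximum is attained at the index $v$. On $S$ we then have

$$R=U-y^2,\qquad U(x)=D\max_v\ell_v(x)+C(1+x+x^2).$$

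Let the output be $f=2h_m+R$, and define $u=U+E-1/4$. This function does not depend on $\beta$. By (4), $f-u=1/4-z_m^2$ on $S$. By (3), this is positive where $\beta=1$ and negative where $\beta=0$.

*Removing the maxima.* Replace each maximum of positive numbers $a_1,\dots,a_p$ by $(a_1^K+\dots+a_p^K)^{1/K}$. This takes $2p+2$ nonnegative parameters, and all values in the network remain positive on $I$. As $K\to\infty$ the outputs converge to those above, so the finitely many strict inequalities persist for large $K$.

The architecture is independent of $\beta$, has $O(q+b)$ parameters, and pseudo-shatters $qb$ points. Taking $q=b$ proportional to $W$ proves the bound. The VC dimension is given by Proposition 1. □

### 5.3 Chains

**Theorem 6.** *There is a constant $c>0$ such that for all sufficiently large $L$ the chain $\mathcal C_L$, under the condition of Section 2.1, satisfies*

$$\mathrm{VCdim}(\mathcal C_L)=2\qquad\text{and}\qquad\mathrm{Pdim}(\mathcal C_L)\ge cL\log L\,(\log\log L)^{1/4}.$$

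A chain can neither keep two values nor run a compensating subnetwork. Instead, we construct an increasing map $\Phi$ that moves a point $z\in Z$ slightly to the right if $\lfloor z\rfloor$ is odd, and slightly to the left otherwise. The conjugate $\varphi_\beta^{-1}\circ\Phi\circ\varphi_\beta$ then realizes $\beta$ with respect to the thresholds $u(x)=x$. The task is to obtain $\Phi$ from a chain that is much shorter than the number of these changes of direction.

Call a continuous function $g$ on an open interval $V$ *$L$-approximable* if for every compact interval $J\subset V$ and every $\eta>0$ there is a function of the form (1) that differs from $g$ by less than $\eta$ on $J$ and whose product units receive positive values throughout $J$. Affine functions are 0-approximable. Locally uniform limits of $L$-approximable functions are $L$-approximable.

**Lemma 7.**

*(a) The functions $\exp$ and $\ln$ are 1-approximable.*

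*(b) If $g:V\to V'$ is $L$-approximable and $h:V'\to\mathbb R$ is $L'$-approximable, then $h\circ g$ is $(L+L')$-approximable.*

*(c) Every $L$-approximable function is $(L+1)$-approximable.*

*(d) An increasing piecewise linear bijection of $\mathbb R$ with $p$ breakpoints is $4p$-approximable.*

*Proof.* (a) As $K\to\infty$, we have $(1+y/K)^K\to e^y$ and $K(y^{1/K}-1)\to\ln y$, locally uniformly.

(b) Given $J$, choose a compact interval $J'\subset V'$ whose interior contains $g(J)$. Every sufficiently good approximation of $g$ maps $J$ into $J'$. Compose it with an approximation of $h$ on $J'$, and merge the two adjacent affine maps. The claim follows from the uniform continuity of $h$ on $J'$.

(c) The identity is the limit of $K(e^{y/K}-1)$ and hence 1-approximable. Apply (b).

(d) For $\alpha>0$, let $H_\alpha(y)=y$ for $y\le0$ and $H_\alpha(y)=\alpha y$ for $y\ge0$. The function

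$$G_\alpha(y)=\ln\big(\exp(\alpha\ln(1+e^y))-1\big)$$

is 4-approximable by (a) and (b). The difference $G_\alpha-H_\alpha$ tends to $\ln\alpha$ at $-\infty$ and to 0 at $+\infty$, so it is bounded. Thus $G_\alpha(Ky)/K\to H_\alpha(y)$ uniformly, and $H_\alpha$ is 4-approximable.

Now suppose that the slope of a bijection $\varphi$ is multiplied by $\alpha$ at the breakpoint $a$. Then $\psi=H_{1/\alpha}\circ(\varphi-\varphi(a))$ has one breakpoint fewer, and $\varphi=\varphi(a)+H_\alpha\circ\psi$. Induction on $p$ completes the proof. □

We next show that a chain can carry out arithmetic on the small displacements of maps close to the identity. Define

$$T_{\lambda,\delta}(x)=-\frac1\lambda\ln\big(e^{-\lambda x}-\lambda\delta\big)\quad(\lambda\ne0),\qquad T_{0,\delta}(x)=x+\delta.$$

These maps are 2-approximable on their domains. The inverse of $T_{\lambda,\delta}$ is $T_{\lambda,-\delta}$, and

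$$T_{\lambda,\delta}(x)=x+\delta e^{\lambda x}+O(\delta^2). \tag{5}$$

A *word of size $m$* is a family of maps

$$\Phi_\varepsilon=T_{\lambda_m,\,a_m\varepsilon^{p_m}}\circ\dots\circ T_{\lambda_1,\,a_1\varepsilon^{p_1}}$$

with real $\lambda_i,a_i$ and positive integers $p_i$. As a function of $(\varepsilon,x)$, it is defined and analytic in a neighborhood of $\{0\}\times\mathbb R$, and $\Phi_0$ is the identity. On any bounded open interval, $\Phi_\varepsilon$ is $2m$-approximable for all sufficiently small $\varepsilon$.

We say that the word *represents* a function $F:\mathbb R\to\mathbb R$ *with order* $p\ge1$ if

$$\Phi_\varepsilon(x)=x+\varepsilon^pF(x)+O(\varepsilon^{p+1})$$

locally uniformly in $x$. By analyticity, this is equivalent to $\Phi_\varepsilon(x)=x+\varepsilon^p\tilde F(\varepsilon,x)$ with $\tilde F$ analytic and $\tilde F(0,x)=F(x)$.

Computing products by commutators goes back to Barrington (1989) and Ben-Or and Cleve (1992). Bringmann et al. (2018) simulate formulas with the help of a parameter tending to zero. The following lemma carries these ideas over to increasing maps of the line, using the classical relation between commutators of flows and Lie brackets.

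**Lemma 8.** *Let $F=\sum_{i=1}^s\prod_{j=1}^rE_{ij}$, where each $E_{ij}$ is a sum of at most $t$ terms $ae^{\mu x}$ with real $a$ and $\mu$. Then $F$ is represented by a word of size at most $8sr^3t$.*

*Proof.* Let words $\Phi$ and $\Psi$ represent arbitrary functions $F$ and $G$. Replacing $\varepsilon$ by a suitable power of $\varepsilon$ in each word, we may assume that both have the same order $p$. We use three operations.

*Negation.* Reversing the factors of $\Phi$ and negating the $a_i$ gives a word $\Phi^{-1}$ of the same size. It satisfies

$$\Phi_\varepsilon^{-1}(x)=x-\varepsilon^p\tilde F(\varepsilon,\Phi_\varepsilon^{-1}(x)),$$

so it represents $-F$.

*Addition.* We have

$$\Psi_\varepsilon(\Phi_\varepsilon(x))=x+\varepsilon^p\tilde F(\varepsilon,x)+\varepsilon^p\tilde G\big(\varepsilon,\,x+\varepsilon^p\tilde F(\varepsilon,x)\big). \tag{6}$$

Hence $\Psi\circ\Phi$ represents $F+G$.

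*Bracket.* Put $[F,G]=FG'-F'G$. Subtract from (6) the same equation with the two words interchanged. Taylor expansion in the second argument gives

$$\Psi_\varepsilon(\Phi_\varepsilon(x))-\Phi_\varepsilon(\Psi_\varepsilon(x))=\varepsilon^{2p}[F,G](x)+O(\varepsilon^{2p+1}).$$

Substituting $\Psi_\varepsilon^{-1}(\Phi_\varepsilon^{-1}(x))=x+O(\varepsilon)$ for $x$ shows that $\Psi\circ\Phi\circ\Psi^{-1}\circ\Phi^{-1}$ represents $[F,G]$.

To pass from brackets to products, let $\kappa(F)$ be the least $m$ such that, for every real $\lambda$, some word of size at most $m$ represents $e^{\lambda x}F(x)$. By (5) and (6),

$$\kappa(ae^{\mu x})\le1,\qquad\kappa(F+G)\le\kappa(F)+\kappa(G).$$

Differentiation gives

$$[e^{\mu x}F,\,e^{\nu x}G]=e^{(\mu+\nu)x}\big([F,G]+(\nu-\mu)FG\big),$$

and therefore

$$e^{\lambda x}FG=\big[e^{(\lambda-1)x/2}F,\;e^{(\lambda+1)x/2}G\big]-\big[e^{\lambda x/2}F,\;e^{\lambda x/2}G\big].$$

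Each bracket is represented by a word of size at most $2(\kappa(F)+\kappa(G))$. It follows that

$$\kappa(FG)\le4(\kappa(F)+\kappa(G)).$$

Pad each of the given products with factors 1, and evaluate it along a binary tree of depth $\lceil\log r\rceil$. Since $\kappa(E_{ij})\le t$, each product has $\kappa\le8^{\lceil\log r\rceil}t\le8r^3t$. Adding the $s$ products proves the lemma. □

The function to be represented comes from the counterexample to the $\tau$-conjecture for Newton polygons.

**Theorem 9** (Frijio, 2026, Theorem 1.1). *There is a constant $C_0>0$ such that for every sufficiently large $n$ there are integers $H\ge0$ and $s,r,t\ge1$, and polynomials $Q_{ij}\in\mathbb Q[X,Y]$ with at most $t$ monomials each, satisfying*

$$Y^H\sum_{a=0}^{2^n-1}(-1)^aX^aY^{a^2}=\sum_{i=1}^s\prod_{j=1}^rQ_{ij}(X,Y) \tag{7}$$

*and $\log(srt)\le C_0\,n/(\log n)^{1/4}$.*

*Proof of Theorem 6.* The VC dimension is given by Proposition 1. For the pseudo dimension, put

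$$n=\Big\lfloor\frac{\log L\,(\log\log L)^{1/4}}{4C_0}\Big\rfloor,\qquad q=\lfloor L/16\rfloor,\qquad b=n-2-2\lceil\log q\rceil,$$

in agreement with (2). For large $L$ we have $n\ge\log L$ and $b\ge n/2$. The first of these inequalities implies that the parameters in Theorem 9 satisfy $srt\le L^{1/4}$.

Substitute $X=e^{K(2z-1)}$ and $Y=e^{-K}$ in (7), and change the sign. The resulting function is

$$F(z)=-e^{-KH+K(z-1/2)^2}\sum_{a=0}^{2^n-1}(-1)^ae^{-K(z-1/2-a)^2}.$$

For $z\in Z$, the distance $|z-1/2-a|$ has its unique minimum at $a=\lfloor z\rfloor$. Since $Z$ is finite, we can fix $K$ so large that, for all $z\in Z$, the value $F(z)$ is positive if $\lfloor z\rfloor$ is odd and negative if $\lfloor z\rfloor$ is even.

By the right-hand side of (7), $F$ has the form required in Lemma 8. It is therefore represented by a word $\Phi$ of size at most $8sr^3t\le8L^{3/4}$.

Let $S$ be the set from Lemma 4, and let $\beta$ be a dichotomy of $S$. Choose $\varepsilon>0$ so small that $\Phi_\varepsilon$ is defined on the bounded interval $\varphi_\beta((0,3))$, and that $\Phi_\varepsilon(z)-z$ has the same strict sign as $F(z)$ for all $z\in Z$. On $(0,3)$ define

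$$f_\beta=\varphi_\beta^{-1}\circ\Phi_\varepsilon\circ\varphi_\beta.$$

As $\varphi_\beta^{-1}$ is strictly increasing, Lemma 4 gives, for $x\in S$,

$$f_\beta(x)>x\ \text{ if }\beta(x)=1,\qquad f_\beta(x)<x\ \text{ if }\beta(x)=0. \tag{8}$$

Both $\varphi_\beta$ and its inverse have $q-1$ breakpoints. For large $L$ we have $8(q-1)+16L^{3/4}\le L$, so $f_\beta$ is $L$-approximable by Lemma 7. A sufficiently good approximation on $I$ is computed by $\mathcal C_L$ and still satisfies (8). Thus $S$ is pseudo-shattered with $u(x)=x$, and

$$\mathrm{Pdim}(\mathcal C_L)\ge qb\ge\lfloor L/16\rfloor\cdot n/2.\qquad\square$$

Product units enter this proof only through Lemma 7(a). We therefore also obtain an example with a single analytic activation function and no condition on the parameters.

**Corollary 10.** *Replace every $P_i$ in (1) by $\tau(y)=\ln(1+\ln(1+e^y))$, and let the remaining $2L+2$ parameters range over $\mathbb R$. The resulting network has VC dimension 2 and pseudo dimension $\Omega(L\log L(\log\log L)^{1/4})$.*

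*Proof.* The function $\tau$ is strictly increasing, which gives the VC dimension. As $K\to\infty$, we have $e^K\tau(y-K)\to e^y$ on $\mathbb R$ and $\tau(Ky)-\ln K\to\ln y$ on $(0,\infty)$, both locally uniformly. So Lemma 7(a) holds for these chains, and the rest of the proof is unchanged. □

### 5.4 Chains with Negative Values

The condition of Section 2.1 cannot be dropped from the statement $\mathrm{VCdim}(\mathcal C_L)=2$. Under the convention of Schmitt (2000), the quadratic lower bound is reached with one input, fan-in one, and fan-out one.

**Theorem 11.** *If product units with positive integer exponents may receive arbitrary real values, then $\mathrm{VCdim}(\mathcal C_L)\ge\lfloor L/9\rfloor\cdot\lfloor L/4\rfloor$ for all sufficiently large $L$.*

*Proof.* Apply Lemma 4 with $q=\lfloor L/9\rfloor$ and $b=\lfloor L/4\rfloor$, and let $d=2^{2n+3}$. The $(2n+3)$-fold iterate of $y\mapsto2y^2-1$ is the Chebyshev polynomial $P$ of degree $d$. Since 4 divides $d$, we have $P(y)=\cos(d\arcsin y)$ for $|y|\le1$.

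Put $G(z)=P(\pi(z-1/2)/d)$. From $|\arcsin y-y|\le|y|^3$ we get, for $z\in Z$,

$$|G(z)-\sin\pi z|\le\frac{\pi^32^{3n}}{d^2}<2^{-n-1}.$$

On the other hand, $|\sin\pi z|\ge2^{1-b}$ on $Z$. Hence $-G(\varphi_\beta(x))$ is positive where $\beta(x)=1$ and negative where $\beta(x)=0$.

These inequalities persist when $\varphi_\beta$ is replaced by a sufficiently good approximation. Such an approximation exists with $L-(2n+3)$ product units by Lemma 7, because

$$4(q-1)+2n+3=4q+2b+4\lceil\log q\rceil+3\le L$$

for large $L$. □

### 5.5 Fat-Shattering Dimension

The chain shows that Proposition 2 is optimal up to a factor of 2, and that the fat-shattering dimension of a network can indeed decrease with the scale.

**Theorem 12.** *Under the condition of Section 2.1,*

$$m_\gamma\le\mathrm{fat}_{\mathcal C_L^\sigma}(\gamma)\le2m_\gamma\qquad\text{for }2/L\le\gamma<1/2.$$

*The upper bound holds for all $0<\gamma<1/2$. Moreover, for every sufficiently large $L$ there is a $\gamma_L>0$ such that $\mathrm{fat}_{\mathcal C_L^\sigma}(\gamma)\ge cL\log L(\log\log L)^{1/4}$ for $\gamma\le\gamma_L$, with $c$ as in Theorem 6.*

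*Proof.* The upper bound follows from Propositions 1 and 2.

For the lower bound, put $m=m_\gamma$ and choose $\gamma'$ with $\gamma<\gamma'<1/(2m)$. Take points $x_1<\dots<x_m$ in $I$, and let $u(x_i)=(2i-1)/(2m)$. For any choice of signs, the numbers $u(x_i)\pm\gamma'$ form a strictly increasing sequence in $(0,1)$. Their preimages under $\sigma$ are interpolated by an increasing piecewise linear bijection with at most $m$ breakpoints. Since $4m<2/\gamma\le L$, this bijection is $L$-approximable. As $\gamma'>\gamma$, the points are $\gamma$-shattered.

The last assertion follows by applying $\sigma$ to the finitely many strict inequalities obtained in the proof of Theorem 6. □

## 6 Summary and Conclusions

Table 1 lists the results. Schmitt's (2000) Proposition 2 equates the pseudo dimension with the VC dimension of a slightly larger network. Our examples show that the enlargement is essential. One additional input node, connected to the output node, raises the VC dimension of an excitatory network from 1 to $\Omega(W^2)$, and that of a chain from 2 to more than any constant multiple of $W\log W$.

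| Architecture | Restriction | VC dimension | Pseudo dimension | Reference |
|---|---|---|---|---|
| feedforward, product and linear | nonnegative parameters | 1 | $\Omega(W^2)$ | Theorem 5 |
| chain, product and linear | positive values at product units | 2 | $\Omega(W\log W(\log\log W)^{1/4})$ | Theorem 6 |
| chain, activation $\tau$ | none | 2 | $\Omega(W\log W(\log\log W)^{1/4})$ | Corollary 10 |
| chain, product and linear | integer exponents for negative values | $\Omega(W^2)$ | $\Omega(W^2)$ | Theorem 11 |
| chain, piecewise linear | monotone activations, boundedly many pieces | at most 2 | $O(W)$ | Proposition 3 |

*Table 1: Bounds for networks with one input node and $W$ parameters. The lower bounds in the second and third rows use Theorem 9.*

The constructions place no limit on the size or precision of the parameters. By Theorem 12, the superlinear pseudo dimension of the chain with sigmoidal output appears only at very fine scales. At any fixed scale, its fat-shattering dimension is bounded independently of the network size.

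Two questions remain open. The first is the true order of $\mathrm{Pdim}(\mathcal C_L)$. A smaller representation in (7) would improve Theorem 6 directly, but we do not know whether the pseudo dimension reaches $L^{1+\delta}$ for some $\delta>0$. The second concerns chains of standard sigmoidal units. Our proof needs approximations of both $\exp$ and $\ln$, and it does not decide whether these chains have superlinear pseudo dimension.

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44:615–631.

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.

Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38:150–164.

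Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63):1–17.

Baum, E. B. and Haussler, D. (1989). What size net gives valid generalization? *Neural Computation*, 1:151–160.

Ben-Or, M. and Cleve, R. (1992). Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21:54–58.

Bringmann, K., Ikenmeyer, C., and Zuiddam, J. (2018). On algebraic branching programs of small width. *Journal of the ACM*, 65(5), Article 32.

Durbin, R. and Rumelhart, D. (1989). Product units: A computationally powerful and biologically plausible extension to backpropagation networks. *Neural Computation*, 1:133–142.

Frijio, D. (2026). A disproof of the τ-conjecture for Newton polygons. Preprint, arXiv:2612.49731.

Hancock, T. R., Golea, M., and Marchand, M. (1994). Learning nonoverlapping Perceptron networks from examples and membership queries. *Machine Learning*, 16:161–183.

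Koiran, P. and Sontag, E. D. (1997). Neural networks with quadratic VC dimension. *Journal of Computer and System Sciences*, 54:190–198.

Mikulincer, D. and Reichman, D. (2022). Size and depth of monotone neural networks: Interpolation and approximation. arXiv:2207.05275.

Panazzolo, D. (2024). Solutions of the equation $a_n+(a_{n-1}+\cdots(a_2+(a_1+x^{r_1})^{r_2}\cdots)^{r_n}=b\,x$. arXiv:2405.03179.

Schmitt, M. (1999). On the sample complexity for nonoverlapping neural networks. *Machine Learning*, 37:131–141.

Schmitt, M. (2000). On the complexity of computing and learning with multiplicative neural networks. *Electronic Colloquium on Computational Complexity*, Report No. 86. Journal version in *Neural Computation*, 14 (2002).

Telgarsky, M. (2016). Benefits of depth in neural networks. In *Proceedings of the 29th Conference on Learning Theory*, pages 1517–1539.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114.

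Zhang, L., Naitzat, G., and Lim, L.-H. (2018). Tropical geometry of deep neural networks. In *Proceedings of the 35th International Conference on Machine Learning*, pages 5824–5832.
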